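# When Is a Fairness Proxy Exact? Sharp Reward Baselines for Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair treatment rules are often estimated by outcome weighted learning under a covariance constraint on the decision function. Adding a constant to the rewards leaves the best fair rule unchanged, and we ask whether it changes the limit of this estimator. It does, and we identify the limit. For rewards in $[0,1]$, the constraint is generically inert: the kernel estimator converges to the unconstrained optimal rule at every tolerance. For the same rewards recoded in $[1,2]$ and a binary attribute, the same program at tolerance zero converges to the optimal demographic parity rule in every model without ties. No smaller shift suffices. We determine the smallest sufficient shift for every scalar proxy. We also characterize, by one inequality, all convex margin losses and reward ranges for which equalizing mean scores yields the optimal parity rule. In classification, the hinge loss has this property exactly when at least one third of the labels are flipped at random.

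## 1 Introduction

Individualized treatment rules (ITRs) allocate medical care, training and social support according to personal characteristics. Outcome weighted learning (OWL; Zhao et al., 2012) estimates such a rule with a reward-weighted support vector machine. The resulting rule may treat protected groups at very different rates. Cui et al. (2025) therefore proposed the demographic parity-aware ITR (DPA-ITR), which constrains either the covariance between the score and the sensitive attribute, as in Zafar et al. (2017), or a nonlinear version of it. Their program is convex, and they establish consistency for the constrained hinge risk. Whether the resulting *decisions* are fair is a separate question.

Existing answers are mostly negative or conditional. Wu et al. (2018) and Lohaus et al. (2020) gave scores that satisfy a relaxed constraint but have unfair signs. Bendekgey and Sudderth (2021) showed that flexible models can exploit unbounded fairness penalties through a few extreme scores, which is also the mechanism behind our negative results. Donini et al. (2018) and Yao et al. (2024) bounded unfairness under the assumption that the fitted surrogate is close to the decision it induces.

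Two works characterize consistent losses for related problems. Kitagawa et al. (2021) singled out the hinge loss when scores lie in $[-1,1]$ and the constraint acts on the decision set itself. Song et al. (2026) treated fairness-penalized risks with a given multiplier and obtained conditions on derivatives at the origin. In the DPA-ITR program, scores are unbounded and the surrogate problem selects its own multiplier. To our knowledge, it was not known when it selects the right one.

In this study, we show that the answer depends on the constant added to make the rewards nonnegative. Reward shifts are known to affect OWL in finite samples (Zhou et al., 2017) and in two-stage problems (Laha et al., 2021). Here the shift decides whether the fairness constraint operates at all. We make three contributions.

(i) We find the limit of the kernel DPA-ITR estimator. It is either the best rule whose decisions satisfy the constraint, or it violates the constraint. An explicit necessary and sufficient condition separates the two cases.

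(ii) We compute the smallest reward baseline that guarantees the first case. In units of the reward range, it is $1$ for a binary attribute, $\sqrt2$ for the nonlinear proxy with a continuous attribute, and infinite for the covariance with an unbounded attribute. For $K$ independent continuous attributes, the nonlinear proxy needs a baseline of order $\sqrt K$.

(iii) We characterize the convex margin losses for which equal mean scores give the optimal parity rule. The result covers discrete, continuous and multivariate attributes, and it excludes every differentiable loss.

## 2 Preliminaries

### 2.1 Individualized treatment rules

We observe independent copies of $(Z,A,R)$. The Euclidean vector $Z=(X,S)$ consists of covariates and sensitive attributes. The treatment $A\in\{-1,1\}$ is randomized with known probabilities $\pi_{\pm1}>0$, and the reward $R$ is bounded and nonnegative. Write
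$$\mu_\pm=E(R\mid Z,A=\pm1),\qquad \tau=\mu_+-\mu_-,\qquad M=E(\mu_++\mu_-).$$
A rule $d(Z)\in[-1,1]$ treats with probability $(1+d)/2$ and has value $\mathcal V(d)=\{M+E(\tau d)\}/2$. A *score* is a bounded measurable function $f(Z)$. It induces the rule $\operatorname{Sgn}f=2I(f>0)-1$, and its risk under a loss $\phi$ is
$$\mathcal R_\phi(f)=E\{R\,\phi(Af)/\pi_A\}=E\{\mu_+\phi(f)+\mu_-\phi(-f)\}.$$
We write $L$ for $\mathcal R_\phi$ with the hinge loss $\phi(t)=(1-t)^+$.

### 2.2 A motivating example

Let $S\sim\text{Bernoulli}(1/2)$ and $X\sim\text{Uniform}[0,1]$ be independent. An applicant succeeds with probability $X$ if admitted and $3/4-S/2$ otherwise. Code failure as $m$ and success as $m+1$. The unconstrained optimal rule admits 75% of group 1 and 25% of group 0. The best rule with equal admission rates admits when $X>1/2$, which raises the hinge risk by $1/16$. None of this depends on $m$.

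For $0<\delta<1/4$, consider the score
$$f_\delta=\operatorname{Sgn}\tau-\delta^{-1}I(S=1,\ X<\delta).$$
It makes the same decisions as the unconstrained rule, yet $\operatorname{Cov}(S,f_\delta)=0$. It raises the hinge risk by $m/2+\delta/4$, so at $m=0$ the constraint can be met at almost no cost without changing any decision.

Theorem 4.1 shows that, at tolerance zero, the estimator's gap in admission rates tends to $(1/2-2m)^+$. Coding the outcome as $0/1$ leaves the whole gap, and coding it as $1/2$ for failure/success removes it.

### 2.3 Demographic parity

A rule satisfies *demographic parity* if $E(d\mid S)$ is constant. Unless stated otherwise, we exclude ties by assuming the following.

**Condition (C).** Almost surely, the conditional law of $\tau$ given $S$ has no atoms.

Under (C), there is a unique optimal parity rule $\mathcal D_{\rm DP}$, and it is deterministic (Lemma D.1).

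## 3 Methodology

### 3.1 Linear and nonlinear fairness proxies

A *proxy* is a vector $g=(g_1,\dots,g_K)^\top$ of linearly independent, centered, square-integrable functions of $S$. Given tolerances $c\in[0,\infty)^K$, a score or rule $f$ is *feasible* if $|E(gf)|\le c$ coordinatewise.

The linear proxy of Cui et al. (2025) is $g_k=S_k-ES_k$. Their nonlinear proxy averages $\Omega_k(s,f)=\operatorname{Cov}\{I(S_k<s),f\}$ over an independent copy of $S_k$. By Fubini's theorem it equals $-\operatorname{Cov}\{F_k(S_k),f\}$, where $F_k$ is the distribution function of $S_k$. It is therefore the *rank proxy* $g_k=F_k(S_k)-EF_k(S_k)$. For scalar $S$, we also consider the *midrank proxy* $g(s)=P(S<s)-P(S>s)$.

### 3.2 The target rule

The target $\mathcal D^*$ is the feasible rule of highest value, that is, the best rule whose decisions satisfy the constraint. For binary $S$ and $c=0$, it is $\mathcal D_{\rm DP}$. For $\theta\in\mathbb R^K$, put
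$$h_\theta=\theta^\top g,\qquad \mathcal D_\theta=\operatorname{Sgn}(\tau-h_\theta),\qquad Q(\theta)=E|\tau-h_\theta|+c^\top|\theta|.$$
The function $Q$ is convex and coercive. Under (C), its first term has gradient $-E(g\mathcal D_\theta)$. Hence $\theta$ minimizes $Q$ if and only if
$$\mathcal D_\theta\text{ is feasible and }E(h_\theta\mathcal D_\theta)=c^\top|\theta|.\tag{1}$$
Every feasible rule has $E(\tau d)\le Q(\theta)$, with equality only if $d=\mathcal D_\theta$. Thus $\mathcal D^*$ is unique and equals $\mathcal D_{\theta^*}$ for any minimizer $\theta^*$ of $Q$. This is the familiar threshold form of fair decisions (Menon and Williamson, 2018; Zeng et al., 2022).

### 3.3 Estimation of DPA-ITR

Let $\mathcal H$ be the reproducing kernel Hilbert space of a fixed Gaussian kernel $\mathcal K$, and let $\mathbb P_n$ denote the sample average. The DPA-ITR estimator $\hat f_n$ solves
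$$\min_{f\in\mathcal H}\ \mathbb P_n\{R(1-Af)^+/\pi_A\}+\lambda_n\|f\|^2\quad\text{subject to}\quad|\mathbb P_n(\hat gf)|\le c+C/\sqrt n,$$
where $C\ge0$, $\lambda_n\to0$ and $n\lambda_n\to\infty$. We assume $\mathbb P_n\|\hat g-g\|=O_p(n^{-1/2})$. This holds for the empirical versions of all three proxies, by the central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality. Expectations involving $\hat f_n$ are taken over a new observation.

### 3.4 The reward corridor

Write $f=\bar f+u-v$, where $\bar f$ is $f$ clipped to $[-1,1]$, $u=(f-1)^+$ and $v=(-1-f)^+$. Then
$$L(f)=M-E(\tau\bar f)+E(\mu_-u+\mu_+v).\tag{2}$$
Up to a constant, adding $m$ to the rewards adds the penalty $mE(u+v)$ for leaving $[-1,1]$. We are thus asking when this penalty is exact in the sense of Zangwill (1967).

For any $\theta$ and $h=h_\theta$, rearranging (2) gives
$$
\begin{aligned}
L(f)-M+Q(\theta)={}&E\{|\tau-h|-(\tau-h)\bar f\}+E\{(\mu_-+h)u+(\mu_+-h)v\}\\
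&+\{c^\top|\theta|-E(hf)\}.
\end{aligned}\tag{3}
$$
The first term is nonnegative, and so is the third when $f$ is feasible. The second is nonnegative when $\theta$ lies in the *reward corridor*
$$\Theta=\{\theta:\ -\mu_-\le h_\theta\le\mu_+\ \text{almost surely}\}.$$
This set is compact and convex and contains $0$. Raising the rewards widens $\Theta$ and leaves $Q$ unchanged.

## 4 Theoretical results

We first show that the estimator minimizes $Q$ over the corridor, whereas the target minimizes it over $\mathbb R^K$.

**Theorem 4.1 (Limiting Rule).** *Let $\theta^\circ$ minimize $Q$ over $\Theta$, and put $\mathcal D^\circ=\mathcal D_{\theta^\circ}$.*

*(a) Even without (C), the infimum of $L$ over feasible scores is $L^*=M-Q(\theta^\circ)$, and*
$$P(\operatorname{Sgn}\hat f_n\ne\mathcal D^\circ,\ \tau\ne h_{\theta^\circ})\to0\quad\text{in probability}.$$

*(b) If $\Theta$ contains a global minimizer of $Q$, then $\mathcal D^\circ=\mathcal D^*$. Otherwise $\mathcal D^\circ$ is infeasible.*

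*(c) Let $K=1$ and $U(\theta)=E(g\mathcal D_\theta)$, and suppose $U(0)>0$. Then*
$$E(g\mathcal D^\circ)=\min\big[U(0),\ \max\{c,\ U(\max\Theta)\}\big].$$

By part (c), lowering $c$ below $U(\max\Theta)$ has no effect on the limiting unfairness. When mean rewards can approach zero, it is typical for $c$ to have no effect at all.

**Corollary 4.2 (Generic Failure).** *Fix a proxy and an atomless law of $Z$. Give the set of all pairs $(\mu_+,\mu_-)$ with values in $[0,1]^2$ the $L^1$ metric. On a dense $G_\delta$ subset, $\Theta=\{0\}$. On that subset, for every $c$,*
$$P(\operatorname{Sgn}\hat f_n\neq\operatorname{Sgn}\tau,\ \tau\ne0)\to0\quad\text{in probability}.$$

Next, we determine how far the rewards must be shifted. Fix $g$ and the law of $S$. Call $m\ge0$ *safe* if $\mathcal D^\circ=\mathcal D^*$ for every $c$ and every model satisfying (C) with $\mu_\pm\in[m,m+1]$. Let $\kappa(g)$ be the infimum of the safe values. For scalar $g$, define the size-biased median
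$$b(g)=\max\{t>0:\ E(|g|;\,|g|\ge t)\ge E|g|/2\}.$$

**Theorem 4.3 (Sharp Baselines).** *(a) If $K=1$, then $m$ is safe if and only if*
$$m\ge\kappa(g)=\|g\|_\infty/b(g).$$
*Below this value, failure occurs already at $c=0$.*

*(b) The baselines of the proxies in Section 3.1 are as follows.*

| Attribute | Proxy | $\kappa(g)$ |
|---|---|---|
| binary | any | $1$ |
| unbounded scalar | linear | $\infty$ |
| continuous scalar | rank | $\sqrt2$ |
| scalar, supremum over all laws | rank | $\infty$ |
| scalar, supremum over all laws | midrank | $3$ |
| $K$ independent continuous attributes | rank | between $\sqrt K/2$ and $6\sqrt K$ |

By scaling, rewards with range $B$ should be placed in $[\kappa B,(\kappa+1)B]$. The table shows an advantage of the nonlinear proxy: for an unbounded continuous attribute it has a safe baseline, while the covariance has none. For attributes with tied values, a uniform guarantee is obtained by using midranks.

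We now turn to general losses and full parity. Let $\phi:\mathbb R\to[0,\infty)$ be convex with $\phi'(0)=-1$. Up to scale, these are the convex classification-calibrated losses (Bartlett et al., 2006). Define
$$a=\max\{t\ge0:\ \phi\text{ is affine on }[-t,t]\},\qquad \alpha=\phi'(a+),\qquad\beta=-\phi'((-a)-).$$
Let $W\subset[0,\infty)^2$ be compact, convex and invariant under swapping coordinates, with $B=\max_{w\in W}(w_+-w_-)>0$.

Consider minimizing $\mathcal R_\phi$ over scores for which $E(f\mid S)$ is constant. Call $\phi$ *exact* in a model if every minimizing sequence $f_n$ has $P(\operatorname{Sgn}f_n\ne\mathcal D_{\rm DP})\to0$.

**Theorem 4.4 (Exact Losses).** *Among models satisfying (C) with $(\mu_+,\mu_-)\in W$, the following are equivalent.*

*(a) $\phi$ is exact in every model, whatever the law of $S$.*

*(b) $\phi$ is exact in every model with two equally likely groups.*

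*(c) $\min_{w\in W}(\alpha w_++\beta w_-)\ge B$.*

For $W=[m,m+1]^2$, the hinge loss requires $m\ge1$, the absolute loss $|1-t|$ requires $m\ge1/2$, and no loss works at $m=0$. A differentiable loss has $(\alpha,\beta)=(-1,1)$ and fails for every $W$.

For scalar $S$, the constraint in Theorem 4.4 says that $\Omega(s,f)=0$ for all $s$, which is the nonlinear proxy before averaging. For finite $S$, it is the linear proxy applied to the group indicators, with one indicator omitted. In that case Theorems 4.1 and 4.4 show that, with rewards in $[1,2]$ and $c=0$, the estimator converges to $\mathcal D_{\rm DP}$ for any number of intersecting groups.

Finally, we bound regret and unfairness together. Put
$$\mathcal A(\lambda)=\min\{L(f)+\lambda\|f\|^2:\ f\in\mathcal H\text{ feasible}\}-L^*,\qquad r_n=\mathcal A(\lambda_n)+(n\lambda_n)^{-1/2}.$$

**Theorem 4.5 (Risk and Fairness Bound).** *We have $r_n\to0$. Suppose that $g$ is bounded and that some minimizer $\theta^*$ of $Q$ satisfies $-\mu_-+\delta\le h_{\theta^*}\le\mu_+-\delta$ for some $\delta>0$. This holds if $K=1$ and $\mu_\pm\in[m,m+1]$ with $m>\kappa(g)$. Let $\hat d_n$ be $\hat f_n$ clipped to $[-1,1]$. Then*
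$$\{\mathcal V(\mathcal D^*)-\mathcal V(\hat d_n)\}^++\max_k\{|E(g_k\hat d_n)|-c_k\}^+=O_p(r_n).$$
*If also $P(|\tau-h_{\theta^*}|\le t)=O(t^q)$ as $t\downarrow0$ for some $q>0$, then $P(\operatorname{Sgn}\hat f_n\ne\mathcal D^*)=O_p(r_n^{q/(1+q)})$.*

## 5 Analytical studies

Theorem 4.1 lets us compute limits without simulation. We use the mean rewards of Experiments 1 and 2 in Cui et al. (2025), without noise and shifted by the smallest constant that makes them nonnegative. Those authors fit linear scores in these designs, while our calculations concern the kernel estimator. With independent $X_j\sim\text{Uniform}(-5,5)$, $T=X_1+X_2$ and $g=2S-1$,
$$\mu_+=31.25+2T+0.25X_3-10S,\qquad \mu_-=31.25+0.25X_3.$$
The groups are equally likely, so $U(\theta)$ is the gap in treatment rates. In both designs, $\Theta=[-10,0]$.

**Experiment 1.** Here $P(S=1\mid X)=e^T/(1+e^T)$. Since $P(T>5)=1/8$ and the density of $T$ is at most $1/10$,
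$$U(0)=P(T>5\mid S=1)-P(T>0\mid S=0)\ge\frac{e^5}{4(1+e^5)}-\frac{\log2}{5}>0.1.$$
As $\max\Theta=0$, this entire gap remains in the limit for every $c$.

**Experiment 2.** Here $S$ is independent of $X$. The variable $\tau-h_{-5}=2T-5$ is independent of $S$, so $\theta^*=-5$ at $c=0$. This point lies in $\Theta$, and the limit is $\mathcal D_{\rm DP}$.

## 6 Application

Consider classification with labels $Y\in\{-1,1\}$, a binary attribute and the constraint $\operatorname{Cov}(S,f)=0$, where $f$ may use $S$. Flip each label independently with probability $\rho<1/2$, and let $\eta$ be the resulting conditional probability of a positive label. The margin risk is $\mathcal R_\phi$ with $(\mu_+,\mu_-)=(\eta,1-\eta)$. Flipping multiplies $\tau$ by $1-2\rho$, so it preserves the optimal parity classifier.

Apply Theorem 4.4 with $W=\{(\eta,1-\eta):\rho\le\eta\le1-\rho\}$. The loss is exact for all distributions satisfying (C) if and only if
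$$\rho\max(\alpha,\beta)+(1-\rho)\min(\alpha,\beta)\ge1-2\rho.$$
For the hinge loss, this says $\rho\ge1/3$. With unmodified labels it says $\alpha\ge1$, since $\beta\ge1$ always. Every nonincreasing loss then fails, while the absolute loss succeeds. Thus the covariance constraint that Lohaus et al. (2020) found too relaxed becomes exact, for unrestricted scores that use $S$, after a change of loss.

## 7 Concluding remarks

We have identified the limit of the kernel DPA-ITR estimator, the reward baselines that make it correct, and the losses for which equal mean scores give optimal parity. The remedy keeps the same quadratic program and changes only the coding of the rewards.

Our results concern rich score classes with access to $S$, and do not cover linear or attribute-blind rules. The negative results are asymptotic, and regularization may hide them at moderate sample sizes. A larger baseline also increases the variance of the weighted loss. The best choice of baseline in finite samples remains open.

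## Supplementary material

### A. Proofs of Theorems 4.1 and 4.5

**Lemma A.1.** *Let $\phi\ge0$ be convex, and let $\mathcal R^*$ be the infimum of $\mathcal R_\phi$ over feasible scores. There is a $\theta$ such that every score satisfies*
$$\mathcal R_\phi(f)+E(h_\theta f)\ge\mathcal R^*+c^\top|\theta|.$$

*Proof.* By linear independence, $f\mapsto E(gf)$ maps the scores onto $\mathbb R^K$. Hence $\Phi(y)=\inf\{\mathcal R_\phi(f):E(gf)=y\}$ is finite and convex. Let $y^\circ$ minimize $\Phi$ on the box $|y|\le c$. The convex optimality condition gives $-\theta\in\partial\Phi(y^\circ)$ with $\theta$ normal to the box at $y^\circ$, so $\theta^\top y^\circ=c^\top|\theta|$. The subgradient inequality gives the claim. ∎

**Step 1: the infimum.** Take $\theta$ from Lemma A.1 for the hinge loss. If $P(h_\theta>\mu_+)>0$, the scores $-tI(h_\theta>\mu_+)$ send $L(f)+E(h_\theta f)$ to $-\infty$ as $t\to\infty$, which is impossible. Likewise $h_\theta\ge-\mu_-$, so $\theta\in\Theta$. Taking $f=\mathcal D_\theta$ in the lemma gives $L^*\le M-Q(\theta)\le M-Q(\theta^\circ)$. Identity (3) at $\theta^\circ$ gives the reverse inequality.

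**Step 2: approximation.** The Gaussian space $\mathcal H$ is dense in $L^1(\nu)$ for every finite Borel measure $\nu$ (Steinwart and Christmann, 2008, Theorem 4.63). Take $d\nu=(1+\|g\|)\,dP$. By density, there are $\psi_1,\dots,\psi_K\in\mathcal H$ with $E(g_j\psi_k)=I(j=k)$.

Given a feasible score $f$, choose $f_i\in\mathcal H$ converging to $f$ in $L^1(\nu)$. The functions $f_i+\sum_kE\{g_k(f-f_i)\}\psi_k$ are feasible, and their hinge risks tend to $L(f)$. Thus $\mathcal A(\lambda)\to0$ as $\lambda\to0$, and $r_n\to0$.

**Step 3: estimation.** Let $f_n^0$ attain the minimum in $\mathcal A(\lambda_n)$, let $L_n$ be the empirical hinge risk, and put $\epsilon_n=(n\lambda_n)^{-1/2}$. Comparison with $f=0$ places $\hat f_n$ and $f_n^0$ in a deterministic ball of radius $O(\lambda_n^{-1/2})$. Uniformly on this ball,
$$|L_n(f)-L(f)|=O_p(\epsilon_n),\qquad \|\mathbb P_n(\hat gf)-E(gf)\|=O_p(\epsilon_n).$$
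The first bound follows from symmetrization, contraction and the $O(r/\sqrt n)$ Rademacher complexity of a kernel ball of radius $r$ (Bartlett and Mendelson, 2002). For the second, the error in coordinate $k$ is at most
$$\|f\|\big\{\mathbb P_n|\hat g_k-g_k|+\|(\mathbb P_n-P)\,g_k\mathcal K(Z,\cdot)\|\big\},$$
and the last norm has second moment at most $Eg_k^2/n$.

The matrix $\{\mathbb P_n(\hat g_j\psi_k)\}$ tends to the identity in probability. So, with probability tending to one, there is $\xi=O_p(\epsilon_n)$ such that $\tilde f=f_n^0+\sum_k\xi_k\psi_k$ satisfies $\mathbb P_n(\hat g\tilde f)=E(gf_n^0)$. This $\tilde f$ meets the empirical constraint, and its empirical objective exceeds that of $f_n^0$ by at most $O_p(\epsilon_n)$. Comparing $\hat f_n$ with $\tilde f$ and using the uniform bounds gives
$$L(\hat f_n)\le L^*+O_p(r_n),\qquad |E(g\hat f_n)|\le c+O_p(r_n).\tag{4}$$

**Step 4: convergence of the decisions.** Apply (3) to $\hat f_n$ with $h=h_{\theta^\circ}$. By (4), the left side is at most $O_p(r_n)$ and the third term is at least $-O_p(r_n)$. The first two terms are nonnegative, so each is $O_p(r_n)$. Where $\operatorname{Sgn}\hat f_n\ne\mathcal D^\circ$, the first integrand is at least $|\tau-h|$. Hence, for all $t>0$,
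$$P(\operatorname{Sgn}\hat f_n\ne\mathcal D^\circ,\ \tau\ne h)\le P(0<|\tau-h|\le t)+O_p(r_n)/t.\tag{5}$$
This proves Theorem 4.1(a).

**Step 5: parts (b) and (c).** If $\Theta$ contains a global minimizer, then $\theta^\circ$ is one, and $\mathcal D^\circ=\mathcal D^*$. In general, $t\theta^\circ\in\Theta$ for $t\in[0,1]$, so the derivative of $Q(t\theta^\circ)$ at $t=1$ is nonpositive. That is, $E(h_{\theta^\circ}\mathcal D^\circ)\ge c^\top|\theta^\circ|$. If $\mathcal D^\circ$ is feasible, equality holds, and $\theta^\circ$ is a global minimizer by (1). This proves (b).

For (c), $U$ is continuous and nonincreasing. We have $Q'=-U-c<0$ on $(-\infty,0)$ and $Q'=c-U$ on $(0,\infty)$. Minimizing over $[0,\max\Theta]$ gives the formula. ∎

**Proof of Theorem 4.5.** Take $\theta^\circ=\theta^*$. The second term of (3) is at least $\delta E(u+v)$, so Step 4 gives $E|\hat f_n-\hat d_n|=O_p(r_n)$. As $g$ is bounded, (4) yields the fairness bound. By (2) and (4),
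$$E(\tau\hat d_n)\ge M-L(\hat f_n)\ge Q(\theta^*)-O_p(r_n)=E(\tau\mathcal D^*)-O_p(r_n).$$
The last claim is (5) with $t=r_n^{1/(1+q)}$. The sufficient condition for $K=1$ follows from the upper bound in Section C. ∎

### B. Proof of Corollary 4.2

Let $E_1,E_2,\dots$ list the events of positive probability of the form $\{g\in\mathcal O\}$, where $\mathcal O$ is an open ball with rational center and radius. Let $G_{ij}$ be the set of pairs with $P(E_j\cap\{\mu_+<1/i\})>0$. Its complement is closed in $L^1$. It is dense, because $\mu_+$ can be set to zero on a subset of $E_j$ of arbitrarily small positive probability. By Baire's theorem, $\bigcap_{i,j}G_{ij}$ is a dense $G_\delta$.

Take a pair in this intersection and any $\theta\ne0$. Since $h_\theta$ is centered and nonzero, $P(h_\theta>1/i)>0$ for some $i$. The open half-space $\{y:\theta^\top y>1/i\}$ is a countable union of rational balls, so $h_\theta>1/i$ on some $E_j$. Then $P(h_\theta>\mu_+)>0$, and $\theta\notin\Theta$. Theorem 4.1(a) completes the proof. ∎

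### C. Proof of Theorem 4.3

**Upper bound in (a).** Write $b=b(g)$ and note that $|\tau|\le1$. For $\theta>1/b$, the slope of $\theta\mapsto|\tau-\theta g|$ equals $|g|$ on $\{|g|\ge b\}$ and is at least $-|g|$ elsewhere. By the definition of $b$, $Q$ is nondecreasing on $[1/b,\infty)$. Symmetrically, it is nonincreasing on $(-\infty,-1/b]$. So some minimizer has $|h_\theta|\le\|g\|_\infty/b$, and it lies in $\Theta$ when $m\ge\|g\|_\infty/b$.

**Lower bound in (a).** Let $m<\|g\|_\infty/b$. Changing the sign of $g$ if needed, assume $\operatorname{ess\,sup}g=\|g\|_\infty$, which may be infinite. Choose $\theta_1\in(0,1/b)$ with $\theta_1\|g\|_\infty>m$. Then choose $\eta\in(0,1)$ with $t=(1-\eta)/\theta_1>b$.

Let $X$ be uniform on $[0,1]$ and independent of $S$. Set $\min(\mu_+,\mu_-)=m$ and
$$\tau=\begin{cases}(1-\eta X)\operatorname{Sgn}g,&X>\varepsilon,\\-X,&X\le\varepsilon.\end{cases}$$
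Condition (C) holds, and $\mu_\pm\in[m,m+1]$. Since $\mu_+=m$ on $\{X\le\varepsilon\}$, we have $\max\Theta<\theta_1$. On $\{X>\varepsilon,\ |g|<t\}$, we have $\mathcal D_{\theta_1}=\operatorname{Sgn}g$. Therefore
$$U(\theta_1)\ge(1-\varepsilon)\{E|g|-2E(|g|;\,|g|\ge t)\}-\varepsilon E|g|.$$
As $t>b$, this is positive for small $\varepsilon$. With $c=0$, we get $Q'=-U<0$ throughout $\Theta$. By Theorem 4.1(b), $m$ is not safe.

**The first three rows.** For binary $S$, each group contributes half of $E|g|$, so $b=\|g\|_\infty$. For unbounded $g$, the formula gives $\kappa=\infty$. For a continuous attribute, the rank proxy is uniform on $[-1/2,1/2]$, and $E(|g|;|g|\ge t)=1/4-t^2$. Thus $b=1/\sqrt8$ and $\kappa=\sqrt2$.

**Ranks with ties.** Give three ordered values the probabilities $\delta$, $1-\delta-\varepsilon$ and $\varepsilon$, where $\varepsilon<1/2$. As $\delta\to0$, the values of $g$ tend to $-(1-\varepsilon+\varepsilon^2)$, $-\varepsilon^2$ and $\varepsilon-\varepsilon^2$. The first contributes a vanishing share of $E|g|$. So for small $\delta$, we have $b\le\varepsilon$ and $\kappa\ge1/(2\varepsilon)$.

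**Midranks.** Write $S$ as a nondecreasing function of $V\sim\text{Uniform}(-1,1)$. Then $g=E(V\mid S)$ is the midpoint of the interval of $V$-values giving the same $S$, and $|g|\le1$. Choose $x\le e\le y$ in $[-1,1]$ such that, up to null sets,
$$\{g\le-1/3\}=\{V<x\},\qquad\{g\le0\}=\{V<e\},\qquad\{g\ge1/3\}=\{V>y\}.$$
Then $E(|g|;|g|\ge1/3)=(2-x^2-y^2)/4$ and $E|g|/2=(1-e^2)/4$. To prove $b\ge1/3$, it suffices to show that $x^2+y^2\le1+e^2$.

This is immediate if $x=e$ or $y=e$. Otherwise, $(e+V)/2\le g<1/3$ for $V\in(e,y)$, so $e<y\le2/3-e$. Similarly, $-2/3-e\le x<e$. These inequalities give $|e|<1/3$, and
$$x^2+y^2\le(2/3+e)^2+(2/3-e)^2=8/9+2e^2\le1+e^2.$$
Hence $\kappa\le3$.

For sharpness, let $S$ record the interval containing $V$, with cut points $-1/3-\varepsilon$, $-1/3$ and $1-\delta$. The four values of $g$ are
$$-2/3-\varepsilon/2,\qquad-1/3-\varepsilon/2,\qquad1/3-\delta/2,\qquad1-\delta/2.$$
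The first two together contribute half of $E|g|$. For small $\delta$, the fourth contributes less than the second, so $b\le1/3+\varepsilon/2$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\kappa\to3$.

**Independent attributes.** Rescale the $g_k$ to be independent and uniform on $[-1,1]$. Then $Eh_\theta^2=\|\theta\|_2^2/3$ and $Eh_\theta^4\le3(Eh_\theta^2)^2$, so Hölder's inequality gives $E|h_\theta|\ge\|\theta\|_2/3$. A minimizer of $Q$ has $E|h_\theta|\le Q(0)+E|\tau|\le2$. Thus $\|h_\theta\|_\infty=\|\theta\|_1\le6\sqrt K$.

For the lower bound, let $\tilde g=\sum_kg_k$. The definition of $b$ gives $b(\tilde g)\le2E\tilde g^2/E|\tilde g|\le2\sqrt K$, so $\kappa(\tilde g)\ge\sqrt K/2$. For $m<\kappa(\tilde g)$, take the model constructed in (a) for $\tilde g$, with $c=0$. In this model, the $K$-dimensional $Q$ and $\Theta$ are convex and invariant under permutations of coordinates. If $\Theta$ contained a global minimizer, averaging over permutations would give one with equal coordinates. This contradicts the scalar construction. ∎

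### D. Proof of Theorem 4.4

The following quantile construction is known for finitely many groups; see, for example, Gaucher et al. (2023).

**Lemma D.1.** *Assume (C) and $|\tau|\le B$. There is a centered $h(S)$ with $|h|\le B$ such that $\operatorname{Sgn}(\tau-h)$ satisfies parity. For any such $h$, this rule is the unique optimal parity rule.*

*Proof.* For $p\in[0,1]$, let $[l_p(s),u_p(s)]$ be the nonempty interval of $t\in[-B,B]$ with $P(\tau\le t\mid S=s)=p$. We have $l_0=-B$ and $u_1=B$. Moreover, $l_p$ is left-continuous in $p$, and $l_{p'}\downarrow u_p$ as $p'\downarrow p$. Hence there is a largest $p$ with $El_p\le0$, and it satisfies $Eu_p\ge0$. Take $h$ to be a centered convex combination of $l_p$ and $u_p$. The treatment rate given $S$ is then $1-p$.

Every parity rule has $E(\tau d)=E\{(\tau-h)d\}\le E|\tau-h|$, with equality exactly when $d=\operatorname{Sgn}(\tau-h)$. ∎

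Write $C_w(t)=w_+\phi(t)+w_-\phi(-t)$ and $\mu=(\mu_+,\mu_-)$. Then
$$C_w'(0)=w_--w_+,\qquad C_w'(a+)=\alpha w_++\beta w_-,\qquad C_w'((-a)-)=-\beta w_+-\alpha w_-.$$
Clearly (a) implies (b).

**(c) implies (a).** If $a=0$, the minimum in (c) equals $-B$. So (c) forces $a>0$. Take $h$ from Lemma D.1. When $E(f\mid S)$ is constant, $\mathcal R_\phi(f)=E\{C_\mu(f)+hf\}$.

The function $t\mapsto C_\mu(t)+ht$ has slope $h-\tau$ on $(-a,a)$. By (c), the symmetry of $W$ and $|h|\le B$, it is nondecreasing on $[a,\infty)$ and nonincreasing on $(-\infty,-a]$. It is therefore minimized at $a\mathcal D_{\rm DP}$, a score that satisfies the constraint. Moreover,
$$\mathcal R_\phi(f)-\mathcal R_\phi(a\mathcal D_{\rm DP})\ge aE(|\tau-h|;\ \operatorname{Sgn}f\ne\mathcal D_{\rm DP}).$$
Since $P(\tau=h)=0$, exactness follows.

**(b) implies (c).** Suppose (c) fails. Choose $w^1\in W$ and $h_0\in(-B,B)$ with $C_{w^1}'(a+)+h_0<0$. Right derivatives of convex functions are right-continuous, so
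$$C_{w^1}'(t_1+)+h_0<0\quad\text{for some }t_1>a.\tag{6}$$

Join a maximizer of $w_+-w_-$ to its mirror image by a segment, and let $w(r)$ be the point on it with $w_+-w_-=r$. Both coordinates of $w(h_0)$ are positive. Fix $t_2\in(a,t_1)$. Then
$$C_{w(h_0)}'((-t_2)+)+h_0<0.\tag{7}$$
Indeed, $C'_{w(h_0)}(0)=-h_0$, so otherwise $C_{w(h_0)}$ would be affine on $[-t_2,0]$. Both of its convex summands would then be affine there. As $\phi$ is differentiable at $0$, it would be affine on $[-t_2,t_2]$, contrary to $t_2>a$.

*The model.* Let $S\sim\text{Bernoulli}(1/2)$ be independent of a uniform $X$, and put $g=1-2S$. Split the range of $X$ into sets $E_1,E_2,E_3$ of probabilities $(1-\varepsilon)/2$, $\varepsilon/2$ and $1/2$. In group 0, define $\mu$ as follows.

- On $E_1$, $\mu$ is uniform on a short segment from $w^1$ toward $w(h_0)$.
- On $E_2$, $\mu=w(r)$ with $r$ uniform on $(h_0,h_0+\varepsilon)$.
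- On $E_3$, $\mu=w(r)$ with $r$ uniform on $(h_0-\varepsilon,h_0)$.

In group 1, swap the coordinates of $\mu$. By (6), $w^1_+-w^1_->h_0$, so $\tau$ varies along the first segment and (C) holds.

Let $\ell=t_1$ on $E_1$ and $\ell=-t_2$ elsewhere. The derivatives in (6) and (7) are linear in $w$. For a short enough segment and small enough $\varepsilon$, there is therefore $\gamma>0$ such that
$$C_\mu'(\ell+)+h_0+\varepsilon\le-\gamma\ \text{ in group 0},\qquad E\ell>0.\tag{8}$$
In particular, $\tau>h_0$ on $E_1$ in group 0. The rule $\operatorname{Sgn}(\tau-h_0g)$ thus treats half of each group, and it is $\mathcal D_{\rm DP}$ by Lemma D.1.

*The contradiction.* Let $f_n$ be a minimizing sequence, and suppose $P(\operatorname{Sgn}f_n\ne\mathcal D_{\rm DP})\to0$. By Lemma A.1 with $c=0$, there is a $\theta$ such that $f_n$ is also a minimizing sequence, over all scores, for
$$J(f)=E\{C_\mu(f)+\theta gf\}.$$

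We claim that $\theta\le h_0+\varepsilon$. Otherwise, on $F=E_2\cap\{S=0\}$, the derivative of $C_\mu(t)+\theta t$ at zero is at least $\theta-h_0-\varepsilon>0$. Since $W$ is bounded and $\phi$ is differentiable at zero, there are $t_0,\gamma'>0$ such that, on $F$, the value at $-t_0$ lies at least $\gamma'$ below every value on $[0,\infty)$. Replacing $f_n$ by $-t_0$ on $F\cap\{f_n>0\}$ lowers $J$ by at least $\gamma'P(F\cap\{f_n>0\})$. As $\mathcal D_{\rm DP}=1$ on $F$, this tends to $\gamma'P(F)>0$, which is impossible for a minimizing sequence.

By the claim and (8), replacing $f_n$ by $\max(f_n,\ell)$ in group 0 lowers $J$ by at least $\gamma E\{(\ell-f_n)^+;S=0\}$. This quantity must tend to zero, so
$$\liminf_n E(f_n\mid S=0)\ge E\ell>0.$$
The same argument for $-f_n$ in group 1 gives $\limsup_n E(f_n\mid S=1)\le-E\ell<0$. This contradicts the equality of the two means. ∎
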